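# Minimax Error Analysis of Batch Reinforcement Learning with α-mixing Data and without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for deep fitted Q-iteration typically assume Bellman completeness. We determine what is achievable when only the optimal action-value function is Hölder smooth. We consider two actions, a fixed discount factor, a bounded discounted concentration coefficient, and one stationary trajectory from an unknown behavior policy, with mixing coefficients $\alpha_m\le\bar\alpha\exp(-am^\eta)$. When the fixed constants in the mixing and concentration bounds are large enough, the minimax policy error decays as a power of $\log\log n$ for $\eta<1$, as a power of $\log n$ for $\eta=1$, and as $\exp\{-c(\log n)^{1-1/\eta}\}$ for $1<\eta<2$. For $\eta>2$ it has the exponent of nonparametric regression. In all four cases we find the leading constant in the exponent.

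## 1 Introduction

Batch reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) from previously recorded transitions. Analyses of fitted Q-iteration rest on coverage, measured by a discounted concentration coefficient $C_{\nu,\mu}$, and on completeness, which requires the Bellman images of the iterates to be well approximable (Munos & Szepesvári, 2008; Fan et al., 2020). Kang et al. (2023) give the rate $n^{-\gamma\eta/((1+\eta)(d+4\gamma))}$, up to logarithms, for ReLU networks trained on exponentially α-mixing data. Their introduction emphasizes Hölder smoothness of the optimal action-value function $Q^*$, while their theorem also uses completeness. We ask how much of that theorem survives when smoothness of $Q^*$ is the only representation condition.

Chen & Jiang (2019) conjectured that coverage and realizability do not suffice for batch RL. Foster et al. (2022) proved this for independent transitions whose law charges unreachable states. For reachable data, their bound is a constant once the discount factor and the coverage constant are fixed. Jia et al. (2024) proved a lower bound for policy evaluation from trajectories that is exponential in the horizon, and Liu et al. (2026) gave lower bounds under partial coverage. Positive results use further structure, such as a pointwise bound on the transition density (Xie & Jiang, 2021), linear realizability for all policies (Tkachuk et al., 2024), or estimable reward and transition laws (Chen et al., 2026). None of these works determines the rate for a single mixing trajectory at a fixed discount factor.

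We add to this literature in three ways: (1) we show that mixing restores uniform consistency without completeness for every $\eta>0$, and gives the regression exponent for $\eta>2$; (2) for $\eta<2$ we prove that the sample complexity is superpolynomial in the inverse accuracy although the horizon and $C_{\nu,\mu}$ stay bounded, and is doubly exponential when $\eta<1$; (3) for every $\eta\ne2$ our upper and lower bounds agree to leading order in the exponent.

## 2 Method and Results

The state space is $[0,1]^d$, there are two actions, and the discount factor $\zeta\in(0,1)$ is fixed. Put
$$L=\log(1/\zeta).$$
The data $Z_i=(X_i,A_i,R_i,X_{i+1})$, $i\le n$, form one stationary trajectory of a Markov behavior policy $b$. We write $\mu$ for the law of $(X_i,A_i)$ and $\nu$ for the distribution under which the error is measured. Appendix A gives the remaining definitions.

**Definition 2.1. (Minimax error)** Let $\mathcal P$ consist of all MDPs with rewards in $[0,1]$, together with $b,\mu,\nu$, such that the state marginals of $\mu$ and $\nu$ are absolutely continuous and

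- (A1) $\{Z_i\}$ has α-mixing coefficients $\alpha_m\le\bar\alpha\exp(-am^\eta)$ for $m\ge1$;
- (A2) $C_{\nu,\mu}\le\bar C$;
- (A3) $Q^*(\cdot,u)$ lies in the Hölder ball $\mathcal H^\gamma$ of radius $B$ for both actions $u$.

Define
$$\mathfrak R_n=\inf_{\widehat\pi}\ \sup_{\mathcal P}\ \mathbb E\,\|Q^*-Q^{\widehat\pi}\|_{L_1(\nu)},$$
where $\widehat\pi$ ranges over all possibly randomized stationary policies computed from $Z_1,\dots,Z_n$. As in fitted Q-iteration, the learner is given neither $b$ nor $\nu$.

**Theorem 2.1.** *Fix $d\in\mathbb N$, $\zeta\in(0,1)$ and $\gamma,B,a,\eta>0$. Fix $\bar\alpha$ and $\bar C$ above thresholds that depend only on $(\zeta,a,\eta)$. As $n\to\infty$,*
$$
\mathfrak R_n=
\begin{cases}
(\log\log n)^{-L/\log(1/\eta)+o(1)}, & 0<\eta<1,\\[3pt]
(\log n)^{-L/\log(1+L/a)+o(1)}, & \eta=1,\\[3pt]
\exp\left\{-\left(\frac{\eta}{\eta-1}a^{1/\eta}+o(1)\right)(\log n)^{1-1/\eta}\right\}, & 1<\eta<2,\\[3pt]
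n^{-\gamma/(2\gamma+d)+o(1)}, & \eta>2.
\end{cases}
$$
*For $\eta=2$, we have $\mathfrak R_n=\exp\{-\Theta(\sqrt{\log n})\}$ if $a<(1+4/L)^{-2}$, and $\mathfrak R_n=n^{-\Theta(1)}$ if $a>2L$. The upper bounds hold for all fixed $\bar\alpha,\bar C$ and are attained by Algorithm 1.*

For $\eta<2$, therefore, no algorithm retains a polynomial rate when completeness is replaced by (A3). This remains true if the learner is told that $Q^*$ is one of two given functions. For $\eta>2$, a different estimator needs no completeness and improves the exponent of Kang et al. (2023).

The threshold $\eta=2$ has a short explanation. Conditions (A1) and (A2) force both actions to have probability at least of order $\zeta^m$, outside a set of states whose mass is of order $e^{-am^\eta}$. The trajectory forgets its past, to polynomial accuracy in $n$, after $m\asymp(\log n)^{1/\eta}$ steps. Following prescribed actions for that long costs a factor $\zeta^{-m^2}$, which is $n^{o(1)}$ exactly when $\eta>2$.

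Our estimator combines pairwise comparison of candidates (Xie & Jiang, 2021) with weighted average Bellman errors (Xie & Jiang, 2020), using weights that depend on a window of the trajectory. The lower bound borrows randomly hidden state labels and a layered structure from Foster et al. (2022) and Jia et al. (2024). We add a behavior policy that makes entire trajectories uninformative, and hidden delay registers that make poorly covered states slow to reach while preserving the prescribed mixing rate.

## 3 Conclusion

Without completeness, the mixing exponent decides whether batch RL admits a polynomial rate under discounted concentrability. Our slow-rate examples use an unknown behavior policy and coefficients $c_{\nu,\mu}(m)$ that grow with $m$, as (A2) permits. We do not claim these rates for known behavior policies or uniformly bounded coefficients. The estimator is not computationally efficient, and the intermediate values of $a$ at $\eta=2$ remain open.

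## A Background and Notations

### A.1 Markov Decision Process

Let $\mathcal X=[0,1]^d$ and $\mathcal A=\{-1,+1\}$. The data satisfy $A_i\sim b(\cdot|X_i)$. Given the past and $(X_i,A_i)$, the reward and the next state are drawn independently from the reward and transition kernels. The state marginal of $\mu$ is $\mu_X$. The action-value function of a policy $\pi$ is $Q^\pi$, and $V^*=\max_uQ^*(\cdot,u)$. The function $Q^*$ is the unique bounded solution of
$$Q(x,u)=\mathbb E\big[R_1+\zeta\max_{u'}Q(X_2,u')\mid X_1=x,A_1=u\big].$$

Start from $(X_0,A_0)\sim\nu$ and use policies $\pi_1,\dots,\pi_m$ at times $1,\dots,m$. Let $c_{\nu,\mu}(m)$ be the smallest constant such that the law of $(X_m,A_m)$ is at most $c_{\nu,\mu}(m)\mu$ for all such policies. The discounted concentration coefficient is
$$C_{\nu,\mu}=(1-\zeta)^2\sum_{m\ge1}m\zeta^{m-1}c_{\nu,\mu}(m).$$
We use a finite action set because deterministic policies make this coefficient infinite when $b(\cdot|x)$ has no atoms.

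### A.2 Mixing and Smoothness

The coefficient $\alpha_m$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $i\ge1$, $E\in\sigma(Z_j:j\le i)$ and $F\in\sigma(Z_j:j\ge i+m)$. We have $\alpha_m\le1/4$. Variables $f,g$ measurable with respect to these two σ-algebras satisfy
$$|\operatorname{Cov}(f,g)|\le4\alpha_m\|f\|_\infty\|g\|_\infty.$$

The ball $\mathcal H^\gamma$ consists of functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil\gamma\rceil-1$ are bounded by $B$, and whose derivatives of that order are Hölder continuous in $\|\cdot\|_\infty$ with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $B$. Its sup-norm $\varepsilon$-entropy is at most $C\varepsilon^{-d/\gamma}$ (Kolmogorov & Tikhomirov, 1961).

### A.3 Other Notations

Positive constants $c,C$ may change between lines and depend only on the fixed parameters. For large $\ell$, set
$$
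\Lambda(\ell)=
\begin{cases}
L\log\log\ell\,/\log(1/\eta),&\eta<1,\\
L\log\ell\,/\log(1+L/a),&\eta=1,\\
\frac{\eta}{\eta-1}a^{1/\eta}\ell^{1-1/\eta},&\eta>1.
\end{cases}
$$
The first three cases of Theorem 2.1 state that $\log(1/\mathfrak R_n)\sim\Lambda(\log n)$.

**Lemma A.1.** *Suppose $\ell_k\uparrow\infty$ and $\ell_{k+1}-\ell_k\sim L(\ell_k/a)^{1/\eta}$. Then $\Lambda(\ell_k)\sim Lk$. Hence the index at which the sequence crosses $x$ is $(1+o(1))\Lambda(x)/L$ as $x\to\infty$.*

*Proof.* If $\eta<1$, then $\log\ell_{k+1}/\log\ell_k\to1/\eta$. If $\eta=1$, then $\ell_{k+1}/\ell_k\to1+L/a$. If $\eta>1$, then $\ell_{k+1}/\ell_k\to1$ and $\Lambda'(\ell)=(a/\ell)^{1/\eta}$. In each case $\Lambda(\ell_{k+1})-\Lambda(\ell_k)\to L$, and we sum over $k$. □

## B Estimation Algorithm

The algorithm takes an accuracy $\varepsilon$ and a window length $w$. Choose an $\varepsilon$-net of $\mathcal H^\gamma$ for each action and round its values toward zero to multiples of $\varepsilon$. This gives a family $\mathcal Q$ of functions $\mathcal X\times\mathcal A\to\varepsilon\mathbb Z\cap[-B,B]$ with $\log|\mathcal Q|\le C\varepsilon^{-d/\gamma}$. Some $Q^\circ\in\mathcal Q$ satisfies $\|Q^\circ-Q^*\|_\infty\le2\varepsilon$. Write
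$$\mathrm{TD}_i(Q)=Q(X_i,A_i)-R_i-\zeta\max_uQ(X_{i+1},u).$$

**Algorithm 1** (Windowed Bellman comparison)

1. For each pair $Q,Q'\in\mathcal Q$, let $D(x)=\max_u|Q-Q'|(x,u)$. Let $\pi(x)$ be a maximizing action, with ties broken toward $+1$, and let $\sigma(x)$ be the sign of $(Q-Q')(x,\pi(x))$.
2. For $t\in\varepsilon\mathbb Z\cap[0,2B]$ and $1\le j\le w$, define
$$I_j(t)=\prod_{l=1}^j\mathbf 1\{D(X_l)>t,\ A_l=\pi(X_l)\},\qquad U=I_j(t)\big(\sigma(X_j)\mathrm{TD}_j(Q)-5\varepsilon\big).$$
Let $\widehat U(Q,Q',t,j)$ be the average of $U$ over the time shifts $0,\dots,n-w$ of the data.
3. Output $\widehat Q\in\arg\min_{Q\in\mathcal Q}\max_{Q',t,j}\widehat U(Q,Q',t,j)$ and its greedy policy $\widehat\pi$.

We use the following tunings. The tolerance $\delta$ appears only in the analysis.

| Tuning | Range | $\varepsilon$ | $\delta$ | $w$ |
|---|---|---|---|---|
| (a) | $\eta<1$ | $(\log n)^{-\gamma/(2d)}$ | $n^{-1/4}$ | $1$ |
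| (b) | $1\le\eta\le2$ | $\exp\{-(\log n)^{2/3}\}$ | $\varepsilon^{-1-d/\gamma}(\log n)^5/n$ | $1$ |
| (c) | $\eta\ge2$ | $n^{-\gamma/(2\gamma+d)}$ | $\varepsilon^{-1-d/\gamma}(\log n)^5/n$ | $\lceil(a^{-1}\log(1/\delta))^{1/\eta}\rceil$ |

## C Error Analysis

Throughout, $n$ is sufficiently large. We first reduce the policy error to an estimation error, and then record how coverage and mixing constrain the behavior policy.

**Proposition C.1. (Error propagation)** *Every stationary policy $\pi$ satisfies*
$$\|Q^*-Q^\pi\|_{L_1(\nu)}=\sum_{m\ge1}\zeta^m\,\mathbb E_{\nu,\pi}\big[V^*(X_m)-Q^*(X_m,A_m)\big].\tag{1}$$
*Under (A2), if $\pi$ is greedy for $Q$, this is at most $C\int\max_u|Q-Q^*|(x,u)\,d\mu_X(x)$.*

*Proof.* Subtract the Bellman equations of $Q^*$ and $Q^\pi$ and iterate to obtain (1). For greedy $\pi$, the bracket is at most $2\max_u|Q-Q^*|(X_m,u)$. The law of $X_m$ is at most $c_{\nu,\mu}(m)\mu_X$, and $\sum_m\zeta^mc_{\nu,\mu}(m)\le C$. □

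**Lemma C.1.** *Assume (A1) and (A2). Let $W\in[0,1]$ be a function of $(X_1,A_1,\dots,A_{j-1},X_j)$, and let $\pi:\mathcal X\to\mathcal A$ be measurable. For every real $m\ge0$,*
$$\mathbb EW\le Ce^{Lm}\,\mathbb E\big[W\mathbf 1\{A_j=\pi(X_j)\}\big]+Ce^{-am^\eta}.$$

*Proof.* Put $k=\lceil m\rceil+2$ and $\underline b(x)=\min_ub(u|x)$. Start from $\nu$, follow $b$, and let $g_i$ be the density of the state at time $i$ with respect to $\mu_X$. Then $g_1\le c_{\nu,\mu}(1)\le C$. Choosing the less likely action at time $k$ shows that $g_k\le c_{\nu,\mu}(k)\underline b$ almost everywhere.

Thus $g_k\le1/2$ on $E=\{\underline b<1/(2c_{\nu,\mu}(k))\}$. Computing the covariance under the stationary law, we get
$$\tfrac12\mu_X(E)\le\int_E(1-g_k)\,d\mu_X=-\operatorname{Cov}\big(g_1(X_1),\mathbf 1_E(X_k)\big)\le C\alpha_{k-1}\le Ce^{-am^\eta}.$$
When $X_j\notin E$, the action $\pi(X_j)$ has conditional probability at least $1/(2c_{\nu,\mu}(k))$. Finally, (A2) gives $c_{\nu,\mu}(k)\le Ce^{Lm}$. □

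### C.1 Statistical Error

We use Theorem 2 of Merlevède et al. (2009). If $Y_i$ are centered, bounded by $M$, and have mixing coefficients at most $e^{-2ck}$ at lag $k$, then for $N\ge2$,
$$\mathbb P\Big(\Big|\sum_{i\le N}Y_i\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{Nv^2+M^2+xM\log^2N}\Big).\tag{2}$$
Here $v^2=\sup_i\big(\operatorname{Var}Y_i+2\sum_{j>i}|\operatorname{Cov}(Y_i,Y_j)|\big)$, and $c'$ depends only on $c$.

**Theorem C.1.** *Assume (A1)–(A3) and use an applicable tuning. With probability at least $1-\delta$, the functions $D$ and $I_j$ associated with the pair $(\widehat Q,Q^\circ)$ satisfy*
$$\mathbb E\big[I_j(t)\big(D(X_j)-\zeta D(X_{j+1})-10\varepsilon\big)\big]\le2\delta\qquad(t\ge0,\ 1\le j\le w).\tag{3}$$
*The expectation is over an independent stationary trajectory.*

*Proof.* We first show that, with probability at least $1-\delta$, all statistics in Algorithm 1 satisfy
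$$|\widehat U-\mathbb EU|\le\varepsilon\,\mathbb EI+\delta,\qquad I=I_j(t).\tag{4}$$
There are at most $|\mathcal Q|^2(2B/\varepsilon+1)w$ statistics, and $|U|\le CI$.

Under (a), their number is $n^{o(1)}$. Since $\sum\alpha_m<\infty$, each has variance at most $C/n$. Chebyshev's inequality bounds the total failure probability by $n^{-1/2+o(1)}\le\delta$.

Under (b) or (c), we have $w\le\log n$. Split the time shifts into residue classes modulo $w$. Each class has length $N\ge n/(2\log n)$, and its mixing coefficient at lag $k$ is at most
$$\alpha_{(k-1)w+1}\le\min\{1/4,\bar\alpha e^{-ak}\}\le e^{-2ck}.$$
Its covariances at lag $k$ are at most $C\min\{\mathbb EI,e^{-2ck}\}$ in absolute value, so $v^2\le C(\mathbb EI\log n+1/n)$. Take $h=C\varepsilon^{-d/\gamma}\log n$. By (2) and a union bound, with probability at least $1-1/n$ every class average deviates from its mean by at most
$$C\sqrt{\frac{h\,\mathbb EI\log n}{N}}+\frac{Ch\log^2n}{N}\le\varepsilon\,\mathbb EI+\frac{Ch\log^2n}{N\varepsilon}\le\varepsilon\,\mathbb EI+\delta.$$
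This proves (4).

Given the trajectory up to $(X_j,A_j)$, the variable $\mathrm{TD}_j(Q^*)$ has mean zero. Hence every weight $I\sigma(X_j)$ satisfies
$$\big|\mathbb E[I\sigma(X_j)\mathrm{TD}_j(Q^\circ)]\big|\le4\varepsilon\,\mathbb EI.\tag{5}$$
On the event (4), all statistics with first argument $Q^\circ$ are therefore at most $\delta$. By the choice of $\widehat Q$, so are all statistics with first argument $\widehat Q$. Applying (4) to the pair $(\widehat Q,Q^\circ)$ gives
$$\mathbb E[I\sigma(X_j)\mathrm{TD}_j(\widehat Q)]\le6\varepsilon\,\mathbb EI+2\delta.$$
When $I=1$,
$$\sigma(X_j)\big(\mathrm{TD}_j(\widehat Q)-\mathrm{TD}_j(Q^\circ)\big)\ge D(X_j)-\zeta D(X_{j+1}).$$
Together with (5), this proves (3) for $t$ on the grid. Since $D$ takes values on that grid, (3) holds for all $t\ge0$. □

### C.2 Bounding the Policy Error

**Theorem C.2.** *Uniformly over $\mathcal P$, the expected policy error of Algorithm 1 is at most*

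1. *$\exp\{-(1+o(1))\Lambda(\log n)\}$ for $\eta\le2$, with tuning (a) or (b);*
2. *$n^{-\gamma/(2\gamma+d)+o(1)}$ for $\eta>2$, with tuning (c);*
3. *$n^{-(1-2L/a)\gamma/(2\gamma+d)+o(1)}$ for $\eta=2$, with tuning (c).*

*Proof.* The failure event of Theorem C.1 contributes at most $\delta/(1-\zeta)$. On its complement, Proposition C.1 bounds the error by $C(\int D\,d\mu_X+\varepsilon)$. Both $\varepsilon$ and $\delta$ are within the claimed bounds, so it suffices to bound $\int D\,d\mu_X$ using (3).

Put $I_0=1$ and
$$y_j(t,t')=\mathbb E\big[I_j(t)D(X_{j+1})\mathbf 1\{D(X_{j+1})>t'\}\big],\qquad T(t)=y_0(t,t).$$
Then $\int D\,d\mu_X\le t+T(t)$, and $T(t)=0$ for $t\ge2B$.

Fix $\theta\in(\zeta,1)$ and let $t\ge t_*:=20\varepsilon/(1-\zeta/\theta)$. We have
$$\zeta D(X_{j+1})\le\zeta t/\theta+D(X_{j+1})\mathbf 1\{D(X_{j+1})>t/\theta\}.$$
When $I_j(t)=1$, we also have $\zeta t/\theta+10\varepsilon\le\frac12(1+\zeta/\theta)D(X_j)$. Thus (3) gives
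$$\tfrac12(1-\zeta/\theta)\,\mathbb E[I_j(t)D(X_j)]\le y_j(t,t/\theta)+2\delta.$$
Apply Lemma C.1 to $W=I_{j-1}(t)D(X_j)\mathbf 1\{D(X_j)>t\}/(2B)$. For a constant $C_\theta\ge1$, every $m\ge0$ and $1\le j\le w$, we obtain
$$y_{j-1}(t,t)\le C_\theta e^{Lm}\big(y_j(t,t/\theta)+\delta\big)+C_\theta e^{-am^\eta}.\tag{6}$$
Stationarity gives $y_1(t,t/\theta)\le T(t/\theta)$, so
$$T(t)\le C_\theta e^{Lm}\big(T(t/\theta)+\delta\big)+C_\theta e^{-am^\eta}.\tag{7}$$

*Part 1.* Let $c_\theta=\log(2C_\theta+1)$, and define
$$\ell_0=0,\qquad\ell_{k+1}=\ell_k+c_\theta+L\big((\ell_k+c_\theta)/a\big)^{1/\eta}.$$
Taking $m=((\ell_k+c_\theta)/a)^{1/\eta}$ in (7) shows that
$$T(t/\theta)+\delta\le e^{-\ell_{k+1}}\quad\Longrightarrow\quad T(t)+\delta\le e^{-\ell_k}.\tag{8}$$
Let $K$ be the largest index with $\ell_K\le\log(1/\delta)$. Lemma A.1 and the tunings give
$$LK\sim\Lambda(\log(1/\delta))\sim\Lambda(\log n).$$
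In particular $K=o(\log(1/\varepsilon))$, so $2B\theta^K\ge t_*$. Start from $T(2B)=0$ and iterate (8). For $0\le k\le K$ this yields
$$\int D\,d\mu_X\le2B\theta^{K-k}+e^{-\ell_k}.$$
Since $\ell_k/k\to\infty$, we can choose $k=o(K)$ with $\ell_k\ge LK$. The bound is then $\theta^{(1+o(1))K}$. The algorithm does not depend on $\theta$, so letting $\theta\downarrow\zeta$ after $n\to\infty$ proves part 1.

*Parts 2 and 3.* Take $\theta=\sqrt\zeta$ and $m=w$, so that $e^{-am^\eta}\le\delta$. With $M=2C_\theta e^{Lw}\ge2$, inequality (6) gives $y_{j-1}(t,t)\le M(y_j(t,t)+\delta)$. Hence
$$T(t)\le M^w\big(y_w(t,t)+2\delta\big).$$
Since $I_w(t)\le\mathbf 1\{D(X_1)>t\}$ and $\alpha_w\le\bar\alpha\delta$, the covariance inequality gives
$$y_w(t,t)\le\mu_X(D>t)\,T(t)+C\delta.$$
So there is a constant $C_1\ge1$ such that, for $t\ge t_*$,
$$\mu_X(D>t)\le M^{-w}/2\quad\Longrightarrow\quad T(t)\le C_1M^w\delta.\tag{9}$$

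Set $\bar t=4C_1M^{2w+1}\delta$. Since $\delta=\varepsilon\log^5n$, we have $\bar t\ge t_*$. Suppose $t\ge\bar t$ and $T(t/\theta)\le C_1M^w\delta$. By (7),
$$t\,\mu_X(D>t)\le T(t)\le2C_1M^{w+1}\delta.$$
The hypothesis of (9) follows, so $T(t)\le C_1M^w\delta$. Downward induction along the points $\bar t\theta^{-i}$, starting above $2B$, gives $\int D\,d\mu_X\le2\bar t$.

Finally, $\log M^{2w+1}=(2L+o(1))w^2$. This is $o(\log n)$ for $\eta>2$, and is $(2L/a+o(1))\log(1/\delta)$ for $\eta=2$. □

### C.3 Lower Bounds

**Theorem C.3.** *Let $0=\ell_1<\ell_2<\cdots$ have increments at least $1$, and let $1=t_1\le t_2\le\cdots$ be integers. Suppose*
$$\sum_k3^kt_k\,\zeta^{t_k}e^{\ell_{k+1}-\ell_k}<\infty,\tag{10}$$
$$\sum_kt_k\exp\{a(t_k+k+2)^\eta-\ell_k\}<\infty.\tag{11}$$
*Let $\bar\alpha,\bar C$ exceed thresholds depending only on these sequences and on $(\zeta,a,\eta)$. Then, whenever $K\ge10$ and $\ell_K\ge\log(4n)$,*
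$$\mathfrak R_n\ge cK^{-\gamma-4}\zeta^K.$$

*Proof.* We construct MDPs indexed by a sign $\tau\in\{\pm1\}$ and a labeling of the state space. Constants are independent of $K$, $n$, $\tau$ and the labeling. Put
$$p_k=e^{-\ell_k},\quad q_k=\frac{p_{k+1}}{p_k}\le\frac1e,\quad\lambda_k=\frac1{k+1},\quad\kappa=\frac1K,\quad\bar\zeta=(1-\kappa)\zeta,\quad z_k=\bar\zeta^{K-k}\frac{k(k+1)}{K(K+1)}.$$
Then $0<z_k\le1$ for $k\le K$, and
$$(1+\lambda_k)z_k=(1-\lambda_k)\bar\zeta z_{k+1}\qquad(k<K).\tag{12}$$

**Step 1: latent dynamics.** There are $2K+4$ *cells*: a hub, an idle cell, two prize cells $\mathsf g_+$ and $\mathsf g_-$, and ladder cells $(k,s)$ with $1\le k\le K$ and $s=\pm1$. A *latent state* consists of a cell, a register content $H$, and, in the ladder cell $(k,s)$, a *rank* $r\in\{k,\dots,K\}$.

For $2\le k\le K$, register $k$ holds $t_k$ bits. At every step it emits its first bit, shifts, and appends an independent Bernoulli$(\omega_k)$ bit, where
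$$\omega_K=p_K,\qquad1-\omega_k=\frac{1-p_k}{1-p_{k+1}}\quad(k<K).$$
Note that $0<\omega_k\le p_k$. Let $\xi$ be the largest index of a register emitting $1$, with $\xi=1$ if there is none.

The stationary law $\Pi$ of $H$ has independent bits. Under it, successive values of $\xi$ are independent with $\mathbb P(\xi\ge k)=p_k$ for $k\le K$, and the current register content is independent of all earlier emissions.

At each step an independent coin *resets* the cell to the hub with probability $\kappa$, leaving the register dynamics unaffected. If there is no reset, the cell moves as follows. Here $\rho>0$ is chosen in Step 2.

| Current cell | Action | Next cell without reset | Reward |
|---|---|---|---|
| idle | either | idle | $0$ |
| $\mathsf g_\pm$ | either | idle | $\pm\rho$ |
| hub | $s$ | $(1,s)$, with rank $\xi$ | $-\bar\zeta^2\rho z_1$ |
| $(k,s)$ | $-1$ | idle | $-\rho$ |
| $(k,s)$, $r=k$ | $+1$ | $\mathsf g_\pm$ with probability $(1\pm\tau sz_k)/2$ | $0$ |
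| $(k,s)$, $r>k$ | $+1$ | $(k+1,s)$, same rank, with probability $1-\lambda_k$; $\mathsf g_\pm$ with probability $\lambda_k(1\mp\tau sz_k)/2$ | $0$ |

The behavior policy is uniform, except in ladder states with $r=k<K$. There it takes action $+1$ with probability
$$\beta_k=\frac{\lambda_kq_k}{2(1-q_k)}\le\frac12.$$

The optimal action values depend only on the cell:
$$Q^*(\text{idle},\cdot)=0,\qquad Q^*(\mathsf g_\pm,\cdot)=\pm\rho,\qquad Q^*(\text{hub},s)=\bar\zeta^2\rho z_1(\tau s-1),$$
$$Q^*((k,s),-1)=-\rho,\qquad Q^*((k,s),+1)=\bar\zeta\rho\tau sz_k.$$
Indeed, these formulas give value zero at the hub and make $+1$ optimal on the ladder. The Bellman equation is immediate in the first five rows of the table, and reduces to (12) in the last row.

**Step 2: embedding and smoothness.** Let $N=2K+4$ and identify the $j$-th cell with
$$\{x:(j-1)/N\le x_1\le(j-\tfrac12)/N\}.$$
Fix $S=16(n+2)^2$. Cut each cell into equal slabs, $S$ for each of its latent states. A *labeling* assigns exactly $S$ slabs to each latent state. At every step the observed state is drawn uniformly from the slabs of the current latent state. The slab determines the latent state, so this defines an MDP and a Markov behavior policy on the cells.

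Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$, and supported in $(-1/4,3/4)$. Extend $Q^*(\cdot,u)$ to $\mathcal X$ as $\sum_jQ^*(\text{cell }j,u)\phi(Nx_1-j+1)$. Outside the cells, let the reward equal this extension and send the chain to the idle cell with $H=0$. The Bellman equation then holds everywhere.

Now add $\rho$ to every reward. Rewards lie in $[0,2\rho]$, and all values increase by $\rho/(1-\zeta)$. With $\rho=cK^{-\gamma-1}$ for a small constant $c$, the rewards lie in $[0,1]$ and (A3) holds.

Let $\nu$ take action $+1$ at a state uniform on the slabs of the latent state (idle, $H=0$).

**Step 3: stationary law.** With independent emissions $\xi$, the cell and rank form a finite irreducible Markov chain. Call its stationary law $\bar\mu$. This chain uses only emitted bits, so $\bar\mu\otimes\Pi$ is stationary for the latent chain. We start the data from that law. Following the unique path from the hub gives
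$$\bar\mu(\text{hub})=\kappa,\qquad\bar\mu(k,s,r)=\frac{\kappa(1-\kappa)^k}{k2^k}\,\mathbb P(\xi=r)\quad(r\ge k).\tag{13}$$
Here $(1-\kappa)^k\ge1/4$. The ladder has total mass at most $2\kappa$, and so do the prize cells, which are entered only from the ladder. Hence $\bar\mu(\text{idle})\ge1-5\kappa\ge1/2$.

Formula (13) does not depend on $s$, so the terms $\tau s$ cancel in the flow into each prize cell. Thus $\bar\mu$ does not depend on $\tau$. The flow from level $1$ alone gives $\bar\mu(\mathsf g_\pm)\ge c\kappa$.

**Step 4: concentrability.** By (11), $\sum_kt_kp_k<\infty$, so $\Pi(H=0)\ge c$. Under $\nu$, the register process is the stationary register process conditioned on $H_0=0$. Any event concerning the registers therefore has at most $C$ times its stationary probability. The reset coins are independent of the registers, and policies affect neither.

Fix any policies, a time $m\ge1$, and a register content $h$. The probability of having $H_m=h$ together with a given cell and rank is bounded as follows.

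- For the idle cell, it is at most $C\Pi(h)$.
- For the hub, it is at most $C\kappa\Pi(h)$.
- For $(k,s,r)$, the chain must have been reset to the hub at time $m-k$, with emission $\xi=r$ there. The probability is at most $C\kappa\,\mathbb P(\xi=r)\Pi(h)$. It is zero if $m<t_r$, because the registers start empty.
- For a prize cell, there must be some $k\ge1$ such that the chain was reset to the hub at time $m-k-1$, with emission $\xi\ge k$ there. The probability is at most $C\kappa\Pi(h)\sum_kp_k\le C\kappa\Pi(h)$.

Divide by the stationary probabilities in Step 3 and by the behavior probability of the last action. Since $1/\beta_k\le2(k+1)/q_k$, we obtain
$$c_{\nu,\mu}(m)\le C\sum_{r:\,t_r\le m}\frac{3^r}{q_r}.$$
Consequently $C_{\nu,\mu}\le C\sum_r3^rq_r^{-1}t_r\zeta^{t_r}$, which is bounded by (10). This proves (A2).

**Step 5: mixing.** Fix $i$ and call the time of $X_{i+1}$ time $0$. Start a second latent chain at time $0$ in (idle, $H=0$). Drive both chains by the same subsequent random inputs, including those for actions and observed positions. The second chain is independent of $Z_1,\dots,Z_i$.

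For the original chain at time $0$, let $k_*$ be the maximum of $1$, its rank if it has one, and the indices of its nonzero registers. By (13),
$$\mathbb P(k_*=k)\le(t_k+1)p_k.$$

Registers with index above $k_*$ always agree in the two chains, and all registers agree from time $t_{k_*}$. After a reset, the two excursions from the hub are identical unless the emitted ranks differ. If they differ, both ranks are at most $k_*$ and the hub time is at most $t_{k_*}-1$. Both chains are then idle within $k_*+2$ steps, unless another reset intervenes. Before the first reset, the second chain is idle and the original is idle from time $k_*+2$ on.

The chains therefore coincide from time $t_{k_*}+k_*+1$ on. Since $Z_{i+m}$ begins at time $m-1$, Markov's inequality gives
$$\alpha_m\le\mathbb P(t_{k_*}+k_*+2>m)\le e^{-am^\eta}\sum_k(t_k+1)p_k\,e^{a(t_k+k+2)^\eta}.$$
By (11), this proves (A1).

**Step 6: the sign is hidden.** Consider the sequence of cells and actions, which also determines the rewards. Given any such history ending in $(k,s)$, the rank has the law of $\xi$ conditioned on $\xi\ge k$. This holds initially by (13), and on leaving the hub by independence of the emissions. It is preserved along the ladder, since all ranks $r>k$ advance with the same probability and rank $k$ never advances.

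In cell $(k,s)$ with $k<K$, the rank therefore exceeds $k$ with conditional probability $q_k$. The conditional probability of taking action $+1$ and moving to $\mathsf g_\pm$ is
$$(1-\kappa)\left[(1-q_k)\beta_k\frac{1\pm\tau sz_k}{2}+\frac{q_k\lambda_k}{2}\cdot\frac{1\mp\tau sz_k}{2}\right]=(1-\kappa)\frac{\lambda_kq_k}{2}.$$
This does not involve $\tau$. Neither does the initial law, nor any other transition from a cell outside level $K$. The cell-action sequences under the two signs can thus be coupled until level $K$ is visited. Their total variation distance is at most $np_K\le1/4$.

Now choose the labeling uniformly at random. Let $X^\dagger$ be the state at time $1$ of an independent run from $\nu$, conditioned on a reset. It lies in the hub. Condition on the latent states of $X_1,\dots,X_{n+1},X^\dagger$ and on the actions.

Represent the labeling by a random bijection, within each cell, from pairs (latent state, index in $\{1,\dots,S\}$) to slabs. Each observation draws an independent uniform index. Except with probability $(n+2)^2/S$, these indices are distinct. In that case the slabs are sampled uniformly without replacement within each cell, which is within total variation $(n+2)^2/S$ of sampling with replacement. The observed positions are therefore within total variation $1/8$ of independent uniform points in their cells.

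After averaging over labelings, the laws of $(Z_1,\dots,Z_n,X^\dagger)$ under the two signs are within total variation $1/4+2/8=1/2$. For uniform $\tau$, an action drawn from $\widehat\pi(\cdot|X^\dagger)$ thus differs from $\tau$ with probability at least $1/4$. Such an action loses $2\bar\zeta^2\rho z_1$ at the hub. The term $m=1$ in (1) gives
$$\mathfrak R_n\ge\zeta\kappa\cdot2\bar\zeta^2\rho z_1\cdot\tfrac14\ge cK^{-\gamma-4}\zeta^K.\qquad\square$$

**Remark C.1.** For each $K$, the construction has only two possible functions $Q^*$, and it satisfies $\nu\le C\mu$. The lower bound also holds if $\nu$ is disclosed to the learner. To see this, take $\nu$ uniform on an extra cell, outside the support of $\mu$, that behaves like (idle, $H=0$). This variant loses $\nu\le C\mu$ but keeps (A2), which concerns only $m\ge1$.

For completeness, we include the standard hypercube bound.

**Lemma C.2.** *If $\bar C\ge2$ and $\bar\alpha\ge e^a/4$, then $\mathfrak R_n\ge cn^{-\gamma/(2\gamma+d)}$.*

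*Proof.* Take independent uniform states, a uniform behavior policy, and $\nu=\mu$. Then $C_{\nu,\mu}=2$ and $\alpha_m=0$ for $m\ge2$.

Partition $\mathcal X$ into cubes of side $h=\lceil n^{1/(2\gamma+d)}\rceil^{-1}$ with corners $x_j$. Fix a nonzero smooth function $0\le\psi\le1$ supported in $(0,1)^d$, and set
$$f(x)=c_0h^\gamma\sum_j\tau_j\psi((x-x_j)/h),\qquad\tau_j\in\{\pm1\}.$$
Let the reward for action $u$ be $c_0$ times a Bernoulli variable with mean $1/2+uf(x)$. Then $Q^*(x,u)=c_0uf(x)+\text{constant}$, which satisfies (A3) for small $c_0$.

Flipping one sign gives data laws at Kullback–Leibler divergence at most $Cc_0^2nh^{2\gamma+d}\le1/2$, hence at total variation distance at most $1/2$. For independent uniform signs, any policy therefore chooses the wrong action with probability at least $1/4$ at each point where $f\ne0$. By (1), its average error is at least $c\int|f|\ge c'h^\gamma$. □

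### C.4 Proof of Theorem 2.1

*Proof.* All upper bounds follow from Theorem C.2. Lemma C.2 supplies the lower bounds for $\eta>2$ and for $\eta=2$ with $a>2L$.

Let $\eta<2$. Set $\ell_1=0$, $\ell_2=e^4$ and $t_1=1$. For $k\ge2$, put $\varphi_k=(\ell_k/a)^{1/\eta}$ and
$$\ell_{k+1}=\ell_k+1+L\varphi_k\Big(1-\frac2{\log\ell_k}\Big),\qquad t_k=\Big\lceil\varphi_k\Big(1-\frac1{\log\ell_k}\Big)\Big\rceil.$$
Lemma A.1 gives $Lk\sim\Lambda(\ell_k)$. Since $\eta<2$ is equivalent to $1-1/\eta<1/\eta$, it follows that
$$k=o(\varphi_k/\log\ell_k),\qquad k=o(\ell_k/\log\ell_k).$$

The logarithm of the $k$-th term in (10) is at most
$$k\log3+\log t_k+1-L\varphi_k/\log\ell_k,$$
which is eventually below $-k$. For large $k$ we also have $t_k+k+2\le\varphi_k(1-1/(2\log\ell_k))$. The logarithm of the $k$-th term in (11) is then at most $\log t_k-c\,\ell_k/\log\ell_k$, again eventually below $-k$. So both series converge.

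Apply Theorem C.3 with the first $K$ such that $\ell_K\ge\log(4n)$. By Lemma A.1, $LK\sim\Lambda(\log n)$, and hence
$$\mathfrak R_n\ge\exp\{-(1+o(1))\Lambda(\log n)\}.$$
This matches part 1 of Theorem C.2.

Finally, let $\eta=2$ and $a<(1+4/L)^{-2}$. Take $\ell_k=k^2-1$, $t_1=1$, and $t_k=\lceil4k/L\rceil$ for $k\ge2$. Series (10) converges because $3<e^2$, and series (11) converges because $a(1+4/L)^2<1$. Theorem C.3 with $K\sim\sqrt{\log n}$ gives $\mathfrak R_n\ge\exp(-C\sqrt{\log n})$. Part 1 of Theorem C.2 gives an upper bound of the same form. □
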